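# Bounding the Complexity of Verifying Shallow and Lattice Neural Networks: A Proof by Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferlez and Shoukry proved that, in fixed dimension, shallow ReLU Neural Networks (NNs) and Two-Level Lattice (TLL) NNs can be verified against convex polytopic specifications in time polynomial in their size. We give one short, self-contained proof of both results, including their explicit runtimes. It uses only the fact that each neuron of a shallow NN, and each output of a TLL NN, is continuous and always equals some member of a short list of affine functions. A midpoint argument then reduces verification to solving small linear systems and evaluating the network. The proof needs neither a partition of the input space nor linear programming, and it lowers the exponent for both architectures.

## I. Introduction

Certifying an NN controller usually means checking that it maps one polytope into another. This is intractable when the input dimension $n$ may grow [2]. For fixed $n$, however, Ferlez and Shoukry [1] showed that it takes polynomial time for shallow NNs and for TLL NNs.

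Their proof has four propositions, two for each architecture. These construct a hyperplane arrangement on whose regions the NN is affine, and recover the affine map on each region. The proof also imports three results: a bound on the number of regions, the reverse-search algorithm that lists them [3], and the polynomial solvability of a Linear Program (LP).

In this paper, we replace all of these ingredients by one local argument. Among the worst inputs, take one farthest from the origin. If the equalities that hold there left a direction free, we could move a little both ways and find an equally bad input farther out. So this input is determined by $n$ equations from an explicit list, and a verifier can try every choice. The same argument covers one-step properties of a linear system in closed loop with the NN.

Section IV contains the entire proof. Section V is a supplement for the case in which the input polytope, which the theorems of [1] hold fixed, also grows.

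**Related work:** Listing regions and solving LPs on them remains the standard proof; see [4, Lemma 3.4]. Other listing algorithms [5], [6] can replace reverse search without changing that structure.

The closest arguments to ours evaluate the network at finitely many points, and that idea is not new here. Froese, Grillo and Skutella [7, Lemma 13] test rays to decide surjectivity of a shallow NN. Soltanalian [8, Lemma 7] tests vertices to maximize a shallow NN on a three-dimensional box, and in that case our algorithm is his. Both arguments pass through the cells of an arrangement. Extending them to the theorems of [1] would take a decomposition into cells, a proof for each architecture that the NN is affine on them, and the vertex description of polytopes. Our Proposition 2 does without these three steps, and it needs fewer points for a TLL NN with few outputs.

The perturbation we use is the textbook one for basic feasible solutions [9, Ch. 2], applied to a continuous selection of affine functions in the sense of [10]. For TLL NNs, the exponent of [1] was lowered in [11] for box-shaped output sets, whereas we allow any output polytope. Our count of points parallels Zanotti's $O(N^{n+1})$ bound on the number of pieces of a scalar function with $N$ affine components [12].

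## II. Preliminaries

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm and $\mathbf 1$ for the all-ones vector. Runtimes count arithmetic operations and comparisons. The cost of solving an LP with $K$ constraints in $n$ variables is $\mathtt{LP}(K,n)$. A solver must read its input, so $\mathtt{LP}(K,n)\ge Kn$.

### B. Neural Networks

**Definition 1 (Shallow NN).** A **shallow NN** with $\mathfrak n$ neurons computes
$$
\mathcal N(x)=A\big(\max\{\ell_1(x),0\},\dots,\max\{\ell_{\mathfrak n}(x),0\}\big), \tag{1}
$$
where each $\ell_i:\mathbb R^n\to\mathbb R$ and $A:\mathbb R^{\mathfrak n}\to\mathbb R^m$ are affine.

**Definition 2 (TLL NN).** A **TLL NN** of size $(N,M)$ with $m$ outputs computes
$$
\mathcal N_\kappa(x)=\max_{1\le j\le M}\ \min_{i\in s^\kappa_j}\ \ell^\kappa_i(x),\qquad \kappa=1,\dots,m, \tag{2}
$$
where each $\ell_i^\kappa:\mathbb R^n\to\mathbb R$ is affine and each selector set $s^\kappa_j\subseteq\{1,\dots,N\}$ is nonempty.

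Formula (2) is the function computed by the architecture in [1, Section II]. Reading the selector sets from the selector matrices used there costs $O(mMN^2)$ once, which is within every TLL bound below.

### C. Continuous Selections

**Definition 3 (Continuous Selection).** Let $\mathcal L_1,\dots,\mathcal L_k$ be finite lists of affine functions on $\mathbb R^n$. A continuous map $h:\mathbb R^n\to\mathbb R^k$ is a **continuous selection** from these lists if, for every $x$ and $\kappa$, some $\ell\in\mathcal L_\kappa$ satisfies $\ell(x)=h_\kappa(x)$. Any such $\ell$ is **active** at $x$. A **tie** is an equation $\ell(x)=\ell'(x)$ between two members of the same list.

## III. Main Results

### A. NN Verification Problem

**Problem 1.** We are given an NN $\mathcal N:\mathbb R^n\to\mathbb R^m$ and bounded, full-dimensional polytopes
$$
P_x=\{x:\ell_{x,i}(x)\le0,\ i=1,\dots,\mathsf N_x\},\qquad
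P_y=\{y:\ell_{y,i}(y)\le0,\ i=1,\dots,\mathsf N_y\},
$$
where the $\ell_{x,i}$ and $\ell_{y,i}$ are affine. Answer **SAT** if $\mathcal N(P_x)\subseteq P_y$, and **UNSAT** otherwise.

A point $x\in P_x$ with $\mathcal N(x)\notin P_y$ is a **counterexample**. The equations $\ell_{x,i}(x)=0$ are the **walls** of $P_x$.

### B. Main Theorems

The next two statements are Theorems 2 and 3 of [1], each with a sharper bound added at the end.

**Theorem 1.** *Fix $n$, $m$, $P_x$ and $P_y$. For shallow NNs with $\mathfrak n$ neurons, Problem 1 is decidable in time polynomial in $\mathfrak n$, and within*
$$
\mathsf N_y\cdot O\big(m\,n^2\,\mathfrak n^{\,n+2}/n!\big)\cdot\mathtt{LP}(\mathfrak n+\mathsf N_x,n). \tag{3}
$$
*In fact, $O(\mathfrak n^{\,n+1})$ operations suffice.*

**Theorem 2.** *Fix $n$, $m$, $P_x$ and $P_y$. For TLL NNs of size $(N,M)$, Problem 1 is decidable in time polynomial in $N$ and $M$, hence in the number of neurons, and within*
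$$
\mathsf N_y\cdot O\big(m^{n+2}\,n\,M\,N^{2n+3}/n!\big)\cdot\mathtt{LP}(mN^2+\mathsf N_x,n). \tag{4}
$$
*In fact, $O(MN^{\,n+\min(m,n)+1})$ operations suffice.*

Neither theorem assumes general position. Constant and repeated affine functions are allowed.

### C. Proof Sketch of Main Theorems

*Step 1:* Either NN is an affine image of a continuous selection with polynomially many ties.

*Step 2:* If there is a counterexample, then some counterexample is the unique solution of $n$ equations, each a tie or a wall.

*Step 3:* Solve all such systems and evaluate the NN at their solutions.

## IV. Polynomial-time Algorithm to Verify Shallow and TLL NNs

**Proposition 1.** *Either NN has the form $\mathcal N=A\circ h$, where $A$ is affine and $h$ is a continuous selection with at most $T$ ties. Here $T=\mathfrak n$ for a shallow NN and $T=mN^2$ for a TLL NN.*

*Proof.* A maximum or minimum of finitely many continuous functions is continuous and equals one of its arguments. In (1), let $h$ be the hidden layer, with $\mathcal L_\kappa=(\ell_\kappa,0)$. In (2), let $h=\mathcal N$, with $\mathcal L_\kappa=(\ell^\kappa_1,\dots,\ell^\kappa_N)$ and $A$ the identity. ∎

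Call a point of $P_x$ a **test point** if it is the unique solution of $n$ equations, each a tie or a wall.

**Proposition 2.** *Let $h:\mathbb R^n\to\mathbb R^k$ be a continuous selection, and let $\varphi:\mathbb R^k\to\mathbb R$ be continuous and convex. Then $\varphi\circ h$ attains its maximum over $P_x$ at a test point.*

*Proof.* The maximizers form a nonempty compact set. Let $z$ be one of largest norm, and for each $\kappa$ choose $a_\kappa\in\mathcal L_\kappa$ active at $z$. Then $z$ solves the linear system
$$
\begin{aligned}
\ell(x)&=a_\kappa(x) &&\text{for each $\kappa$ and each other $\ell\in\mathcal L_\kappa$ active at $z$},\\
\ell_{x,i}(x)&=0 &&\text{for each $i$ with $\ell_{x,i}(z)=0$}.
\end{aligned} \tag{5}
$$
If $z$ is the only solution, then $n$ of these equations determine it, and we are done.

Otherwise (5) has solutions $z\pm d$ with $d\ne0$ arbitrarily small. By continuity, for small $d$, the constraints of $P_x$ that are strict at $z$ stay strict at $z\pm d$, and the functions inactive at $z$ stay inactive. So (5) gives $z\pm d\in P_x$ and $h_\kappa(z\pm d)=a_\kappa(z\pm d)$ for every $\kappa$. Hence $h(z)$ is the midpoint of $h(z+d)$ and $h(z-d)$, and convexity of $\varphi$ forces both $z+d$ and $z-d$ to be maximizers. But $\|z+d\|^2+\|z-d\|^2>2\|z\|^2$, contrary to the choice of $z$. ∎

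*Proof (Theorems 1 and 2).* We use the following algorithm.

> For every choice of $n$ equations among the ties and walls, run Gaussian elimination. If there is a unique solution and it is a counterexample, return UNSAT. If this never happens, return SAT.

An answer of UNSAT is clearly correct. Conversely, if a counterexample exists, then Proposition 2 with $\varphi(u)=\max_i\ell_{y,i}(A(u))$ shows that some test point is a counterexample.

It remains to count operations. The number of systems is at most
$$
\binom{T+\mathsf N_x}{n}\le\Big(1+\frac{\mathsf N_x}{T}\Big)^{n}\,\frac{T^n}{n!}. \tag{6}
$$
The first factor on the right is bounded in terms of the fixed data, and it is less than $3$ once $T\ge n\mathsf N_x$. Each system costs $O(n^3+n\mathsf N_x+m\mathsf N_y+E)$, where $E$ is the cost of evaluating the NN. We may take $E=(n+m)\mathfrak n$ in (1) and $E=mN(n+M)$ in (2). For fixed data, the totals are $O(\mathfrak n^{\,n+1})$ and $O(MN^{2n+1})$.

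To obtain (3) and (4), put $\Lambda=\mathtt{LP}(T+\mathsf N_x,n)$. Let $c=m$ for a shallow NN and $c=M$ for a TLL NN. We have $\Lambda\ge n(T+\mathsf N_x)$, and $\mathsf N_x>n$ because $P_x$ is bounded. So each system costs $O(\mathsf N_y\,c\,n\,\Lambda)$, and the total is
$$
\mathsf N_y\cdot O\big(c\,n\,T^n/n!\big)\cdot\Lambda. \tag{7}
$$
This is smaller than (3) by a factor of $n\mathfrak n^2$, and smaller than (4) by a factor of $m^2N^3$.

Finally, every tie in (5) involves one of the $a_\kappa$. For a TLL NN we may therefore choose $(a_1,\dots,a_m)$ first, and then choose $n$ equations among their ties and the walls. This gives at most $N^m\binom{mN+\mathsf N_x}{n}$ systems and $O(MN^{n+m+1})$ operations. Using this variant when $m<n$ proves the last claim of Theorem 2. ∎

**Remark 1.** For rational data, the coordinates of a test point are ratios of $n\times n$ determinants. The algorithm is therefore also polynomial in the bit model when $n$ is fixed.

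**Remark 2.** Appending the coordinates of $x$ to $h$, each with a one-element list, creates no new ties. So the same test points decide whether an affine function of $(x,\mathcal N(x))$ stays in a given polytope. In particular, they decide forward invariance of $P_x$ under $x^+=Fx+G\mathcal N(x)$.

## V. Extension to Input Polytopes That Are Not Fixed

The constant in (7) is absolute when $T\ge n\mathsf N_x$, but it is large if $P_x$ has many more than $T$ walls. One may also want (3) and (4) to hold uniformly in $P_x$. This follows from a similar loop over $n$-element subsets, with the walls left to an LP solver.

**Theorem 3.** *The bound (7), and hence (3) and (4), can be achieved with an implied constant that depends only on $n$. The constant is absolute when $T\ge n(n+1)$.*

The estimates of [1] are likewise for fixed $n$ [1, Remark 1]. Some such condition is needed, since the factor $1/n!$ sends (3) to zero for boxes $P_x$ when $n$ grows with $\mathfrak n$ fixed.

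We use **Helly's theorem** [13, Ch. 1]: if a finite family of at least $n+1$ convex sets in $\mathbb R^n$ has no common point, then some $n+1$ of its members have no common point. Combining it with a lexicographic minimum is a standard device [13, Ch. 8]. So is naming a region by its lowest vertex when the hyperplanes are in general position [13, Ch. 6], [14]. The formula below also handles degenerate arrangements.

Let $\prec$ be the lexicographic order on $\mathbb R^n$, and let $\mathcal E$ be a finite list of affine functions. A **basis** $B$ consists of $n$ members of $\mathcal E$, stacked as $x\mapsto Wx+b$, with $W$ invertible. Put $v_B=-W^{-1}b$. Let $d_B$ be the sum of the columns of $W^{-1}$, after negating those that are $\prec0$. Negating a member of $B$ changes neither $v_B$ nor $d_B$.

**Proposition 3.** *Suppose that no member of $\mathcal E$ vanishes at $z$, and that $R=\{x:e(x)e(z)>0\text{ for all }e\in\mathcal E\}$ is bounded. Then some basis $B$ has $v_B+\varepsilon d_B\in R$ for all small $\varepsilon>0$.*

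*Proof.* We may assume that every $e(z)$ is positive. For small $\varepsilon>0$, the half-spaces $\{e\ge\varepsilon\}$ have a nonempty compact intersection inside $R$. Let $q$ be its $\prec$-least point. Apply Helly's theorem to these half-spaces and the convex set $\{x:x\prec q\}$. The latter must be among the $n+1$ sets obtained, because every half-space contains $q$. Thus $q$ is already the least point of a set $C=\{x:Wx+b\ge\varepsilon\mathbf 1\}$ defined by a list $B$ of $n$ members of $\mathcal E$.

If $u\ne0$ and $Wu\ge0$, then $q+u\in C$, so $u\succ0$. It follows that $W$ has trivial kernel and that every column of $W^{-1}$ is $\succ0$. Since $C=\{v_B+W^{-1}t:t\ge\varepsilon\mathbf 1\}$, its least point is $q=v_B+\varepsilon d_B$. There are finitely many bases, so one of them occurs for a sequence $\varepsilon\to0$. Convexity of $R$ gives the claim. ∎

*Proof (Theorem 3).* Enclose $P_x$ in a simplex by minimizing each coordinate and maximizing their sum, which takes $n+1$ LPs. Let $\mathcal E$ consist of the $n+1$ functions defining this simplex, together with the difference $\ell-\ell'$ of each tie for which that difference is nonconstant.

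For each basis $B$ and each difference $e\in\mathcal E$, let $\mathfrak s(e)$ be the sign of $e(v_B+\varepsilon d_B)$ for small $\varepsilon>0$. This is the sign of the first nonzero number among $e(v_B)$ and $e(v_B+d_B)$; take $+1$ if both vanish. Define
$$
Q_B=\{x\in P_x:\ \mathfrak s(e)\,e(x)\ge0\text{ for every difference }e\in\mathcal E\}.
$$
On $Q_B$, any two members of a list $\mathcal L_\kappa$ satisfy a known weak inequality. Resolving the maxima and minima in (1) or (2), two arguments at a time, therefore gives an affine map equal to $\mathcal N$ on $Q_B$. Then $\mathsf N_y$ LPs, each with at most $T+\mathsf N_x$ constraints, decide whether $Q_B$ contains a counterexample. Return UNSAT exactly when some $Q_B$ does.

Suppose a counterexample exists. Since $\mathcal N$ is continuous and $P_x$ is full-dimensional, there is an open ball of counterexamples. Choose $z$ in this ball at which no member of $\mathcal E$ vanishes. The corresponding set $R$ lies in the simplex, so Proposition 3 gives a basis with $z\in Q_B$. The algorithm is therefore correct.

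For each $n$-element subset of $\mathcal E$, the inverse and the signs cost $O(n^3+nT)$. The affine map costs $O(mn\mathfrak n)$ for a shallow NN and $O(mN(n+M))$ for a TLL NN. Forming and solving the LPs costs $\mathsf N_y\cdot O(mn+\Lambda)$. Each of these costs is $O(\mathsf N_y\,c\,n\,\Lambda)$, as is the cost of finding the simplex. The number of subsets is at most $\binom{T+n+1}{n}$, so (6) applies with $n+1$ in place of $\mathsf N_x$. ∎
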